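\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\caln}{\mathcal N}
\newcommand{\calp}{\mathcal P}
\newcommand{\one}{\mathbf 1}

\title{Optimal control of finite semi-Markov processes with few switches: upper and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
\noindent We consider the intensity control of a semi-Markov process on a finite horizon, with finitely many states and actions and with data analytic in time and age. We ask how many times per sojourn an $\eps$-optimal control has to change its action. For Markov processes a bounded number of switches is enough, by a theorem of Miller. We prove that dependence on the age turns the worst case into a power of $1/\eps$. Namely, $O(\eps^{-1/2})$ switches always suffice, and for every $\alpha<\sqrt2-1$ there is a fixed problem, with three actions and rates polynomial in time and age, which requires $\eps^{-\alpha}$ switches for all small $\eps$. This can only happen if the control acts on the law of the holding times. If it does not, $\exp(O(\sqrt{\log(1/\eps)\log\log(1/\eps)}))$ switches suffice. This bound is sharp up to the iterated logarithm and the constant: a time-homogeneous problem with two actions and rates affine in the age requires $\exp(c\sqrt{\log(1/\eps)})$ switches. The power lower bound comes from the fact that the Hamilton-Jacobi-Bellman equation can compose components of its own solution.
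\end{abstract}

\section{Introduction}

In this paper we study how complicated an optimal, or nearly optimal, control of a semi-Markov process must be on a finite horizon, when there are finitely many states and actions and the data are analytic.

The setting is the intensity control problem of Bandini and Confortola \cite{BC}. A process $X$ moves in a finite set $K$, and its age $a_s$ is the time elapsed since the last jump. Under the action $u\in U$ it jumps from $x$ to $y$ at a rate $q(s,x,a,y,u)$, which may depend on the time $s$ and on the age $a$. The controller observes the past and maximizes
\[
\E_u\Big[\int_0^1 l(s,X_s,a_s,u_s)\,ds+g(X_1,a_1)\Big].
\]
As in \cite{Ch}, \cite{St}, \cite{GS}, the action may be revised during a sojourn. It is proved in \cite{BC}, by means of backward stochastic differential equations, that the value function $v$ solves a Hamilton-Jacobi-Bellman (HJB) equation along the lines where $s-a$ is constant, and that it is optimal to maximize over $u$ the quantity
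\begin{equation}\label{h}
h(s,x,a,u)=l(s,x,a,u)+\sum_{y\in K}q(s,x,a,y,u)\,[v(s,y,0)-v(s,x,a)].
\end{equation}

This does not say how often the maximizer changes. For finite Markov processes, Miller \cite{Mi} proved that some optimal control is piecewise constant with finitely many pieces. His theorem was extended to games in \cite{RS}, and the conditional decision procedure of \cite{MSS} is built on it. The semi-Markov example solved in closed form in \cite{BC} also has a piecewise constant optimal control. Since the age is only one more variable moving at unit speed, one could expect the same in general. We show that this is far from true.

Let $\caln(\eps)$ be the least number of switches per sojourn that allows $\eps$-optimality from every initial state, at time and age zero. In Section \ref{sec:upper} we prove that
\begin{equation}\label{intro:upper}
\caln(\eps)\le C\eps^{-1/2}
\end{equation}
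for every finite problem with analytic data. Suppose in addition that the total jump rate does not depend on the action, so that only the destinations and the rewards are controlled. Then we obtain the much smaller bound
\begin{equation}\label{intro:sub}
\caln(\eps)\le\exp\Big(C\sqrt{\log(1/\eps)\log\log(1/\eps)}\Big)
\end{equation}
for small $\eps$. If moreover the data are polynomials with rational coefficients, $v(\cdot,x,0)$ can be computed within $\eps$ at a cost of the same form (Theorem \ref{thm:sub}).

In Section \ref{sec:chatter} we show that finite switching already fails in this restricted class. We construct a time-homogeneous problem with two actions, a constant total rate and rates affine in the age, for which
\[
\caln(\eps)\ge\exp\Big(c\sqrt{\log(1/\eps)}\Big).
\]
From a suitable initial state, the switches of every optimal control accumulate on a Cantor set, on the event that no jump occurs.

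Section \ref{sec:power} contains our main result, Theorem \ref{thm:main}. For every $\alpha<\sqrt2-1=0.414\ldots$ there is a finite problem with three actions and rates polynomial in time and age such that
\begin{equation}\label{intro:lower}
\caln(\eps)\ge\eps^{-\alpha}\qquad\text{for all small }\eps.
\end{equation}
The problem depends on $\alpha$, but not on $\eps$. Thus controls with $n$ switches can always achieve a loss $O(n^{-2})$, while no order above $1+\sqrt2$ is valid for all polynomial data. The same barrier holds for piecewise polynomial approximations of the value function, however the mesh and the degree are chosen (Corollary \ref{cor:approx}). We do not close the gap between the exponents in \eqref{intro:upper} and \eqref{intro:lower}.

The difference between \eqref{intro:sub} and \eqref{intro:lower} can be read from \eqref{h}. The number $v(t,x,0)$ is found by solving a scalar equation backward along the line $s-a=t$. One part of this line can store in $v(s,x,a)$ the value of another component of the solution. If the total rate is controlled, the stored number enters the comparison between actions, and it can select the point at which a second component is read. The equation then composes two functions, and so multiplies their numbers of oscillations. If the total rate is not controlled, $v(s,x,a)$ cancels from the comparison.

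Infinitely many switches are a classical phenomenon in deterministic control, starting from Fuller's example, where the switching times form a geometric sequence; see \cite{ZB}. Error bounds for piecewise constant controls of diffusions are given in \cite{JPR}, and approximations of semi-Markov processes with time and age dependent rates in \cite{BMP}. We are not aware of earlier lower bounds on the number of switches for the problem considered here. Our proofs borrow several ideas. Representing signed quantities by differences of values of a decision process is a device used in \cite{BKNPS}, \cite{MSS}. That composition multiplies oscillations is the basis of \cite{Te}. The proof of \eqref{intro:sub} combines a two-grid iteration, as in the numerical treatment of integral equations \cite{At}, with an elementary form of Yomdin's approximation of semi-algebraic functions \cite{Yo}.

\section{Notation, assumptions and preliminary results}\label{sec:prelim}

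\subsection{The control problem}

Let $K$ and $U$ be finite sets, with $|K|\ge2$. The horizon is normalized to $1$. The following assumption is in force throughout the paper.

\begin{hypothesis}\label{hyp:data}
\begin{itemize}
\item[(i)] The rates $q(s,x,a,y,u)$ are nonnegative, and they vanish for $y=x$.
\item[(ii)] For fixed $x,y,u$, the restrictions of $q$ and $l$ to $(s,a)\in[0,1]^2$, and of $g$ to $a\in[0,1]$, extend to real analytic functions on a neighbourhood of these sets.
\item[(iii)] For $a>1$ the data keep their values at $a=1$.
\end{itemize}
\end{hypothesis}

Ages above $1$ are never reached from age zero, and the words \emph{polynomial} and \emph{affine} will always refer to $a\in[0,1]$. The rates have the form $r\lambda\bar q$ required in \cite{BC}: one can take $\lambda=1$ and $\bar q(x,a,\cdot)$ uniform on $K\setminus\{x\}$.

A control is a $U$-valued process $u$, predictable for the natural filtration of $X$. We write $\E^{t,x,a}_u$ for the expectation under which the process starts from $(x,a)$ at time $t$ and jumps to $y$ with intensity $q(s,X_{s-},a_{s-},y,u_s)$. We set
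\[
J(t,x,a,u)=\E^{t,x,a}_u\Big[\int_t^1l(s,X_s,a_s,u_s)\,ds+g(X_1,a_1)\Big],\qquad v=\sup_uJ .
\]
Between two jumps, a control is a function of the current time and of the previous jump times and states (\cite{Br}, Appendix A2). In particular, up to the first jump time $T_1$ it coincides with a deterministic function, which we denote by $u^0$.

\begin{definition}\label{def:N}
A control has \emph{at most $n$ switches per sojourn} if, almost surely, it is a step function with at most $n$ discontinuities in the interior of each sojourn of $X$. For $\eps>0$, $\caln(\eps)$ is the least $n$ such that for every $x\in K$ some control of this kind satisfies $J(0,x,0,u)\ge v(0,x,0)-\eps$.
\end{definition}

The letters $C,c,c'$ denote positive constants which, unless they have been fixed explicitly, may change from line to line. We put $V_x(t)=v(t,x,0)$ and $V=(V_x)_{x\in K}$.

\subsection{The HJB equation and the Markov case}

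We need the following result of \cite{BC}, Sections 3.2 and 4, written for rewards instead of costs. The selection hypothesis made there holds because $U$ is finite.

\begin{theorem}[\cite{BC}]\label{thm:BC}
With $h$ defined by \eqref{h}, the value function is the unique bounded measurable solution of
\begin{equation}\label{HJB}
v(t,x,a)=g(x,a+1-t)+\int_t^1\max_{u\in U}h(s,x,a+s-t,u)\,ds .
\end{equation}
For every control $u$,
\begin{equation}\label{loss}
v(0,x,0)-J(0,x,0,u)=\E^{0,x,0}_u\int_0^1\Big[\max_{u'\in U}h(s,X_s,a_s,u')-h(s,X_s,a_s,u_s)\Big]ds .
\end{equation}
\end{theorem}

The next statement is Miller's theorem. Our data may depend on time, so we check that his argument still applies.

\begin{proposition}\label{prop:Miller}
If $q,l,g$ do not depend on the age, there is an optimal feedback law which is a step function of time in each state. In particular $\caln$ is bounded.
\end{proposition}

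\begin{proof}
By uniqueness $v$ does not depend on the age. Fix $t_0$ and a sign, and put $w(\sigma)=V(t_0\pm\sigma)$ for $\sigma\ge0$. Then $w_x'=\mp\max_uH_{xu}(\sigma,w)$, where $H_{xu}$ is analytic in $\sigma$ and affine in $w$.

Order formal power series by the sign of their first nonzero coefficient. The coefficients of order at most $k$ of a maximum of series depend only on the coefficients of order at most $k$ of these series. Hence the equation has a formal solution with constant term $V(t_0)$, which is found recursively. Choose for each $x$ an action $u_x$ attaining the formal maximum. The linear equation with these actions has an analytic solution $\tilde w$, whose Taylor series is the formal solution. The analytic functions $H_{xu_x}(\sigma,\tilde w)-H_{xu}(\sigma,\tilde w)$ are therefore nonnegative for small $\sigma\ge0$, and $w=\tilde w$ there by uniqueness. So the maximizer can be taken constant on each side of $t_0$. We conclude by compactness and \eqref{loss}.
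\end{proof}

\section{Upper bounds on the number of switches}\label{sec:upper}

\subsection{General intensity control}

\begin{lemma}\label{lem:semiconvex}
Each $V_x$ is Lipschitz, and $V_x(t)+Ct^2$ is convex for some $C$.
\end{lemma}

\begin{proof}
Map $[t,1]$ affinely onto $[0,1]$. In the new clock the set of controls does not depend on $t$. The rates at time $\sigma$ and age $a$ become
\[
(1-t)\,q\big(t+(1-t)\sigma,x,(1-t)a,y,u\big),
\]
and the rewards are transformed accordingly. For a fixed control, expand $J$ according to the number $k$ of jumps. The $k$-th term is a sum over the states visited, and an integral over a simplex of volume $1/k!$, of a product of $k+2$ factors. These are $k$ rates, the exponential of minus the integrated total rate, and the reward of the path. Each factor has $C^2$ norm in $t$ bounded by a constant. So $J$ has $C^2$ norm at most $\sum_kC^{k+1}/k!$, uniformly in the control. Taking the supremum gives the result.
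\end{proof}

\begin{theorem}\label{thm:half}
Under Hypothesis \ref{hyp:data}, $\caln(\eps)\le C\eps^{-1/2}$ for $0<\eps\le1$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:semiconvex}, $V'$ has bounded variation. Given $n$, divide $[0,1]$ into at most $Cn$ intervals of length at most $1/n$, in the interior of which $V'$ varies by at most $1/n$.

Consider a sojourn in $x$ which starts at time $t$. Put $w(s)=v(s,x,s-t)$ and $h_u(s)=h(s,x,s-t,u)$ for $s\in[t,1]$. By \eqref{HJB}, $w'=-\max_uh_u$. Hence $w$ is Lipschitz, then so is each $h_u$, and then so is $w'$, with constants independent of $t$. By \eqref{h}, $h_u'$ varies by at most $C/n$ inside each interval of the partition induced on $[t,1]$. There $h_u$ is within $C/n^2$ of its chord.

Order $U$, and use at each time the first action whose chord is largest. This is a measurable feedback law with at most $Cn$ switches per sojourn. By \eqref{loss} it loses at most $C/n^2$.
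\end{proof}

\subsection{Uncontrolled holding times}

In this subsection we add the following assumption.

\begin{hypothesis}\label{hyp:hold}
The total rate $\lambda(s,x,a)=\sum_yq(s,x,a,y,u)$ does not depend on $u$.
\end{hypothesis}

Put $S_x(t,s)=\exp(-\int_t^s\lambda(\sigma,x,\sigma-t)\,d\sigma)$. Variation of constants in \eqref{HJB} gives a closed equation for $V$:
\begin{align}\label{Volterra}
V_x(t)={}&S_x(t,1)\,g(x,1-t)\\
&+\int_t^1S_x(t,s)\max_u\Big\{l(s,x,s-t,u)+\sum_yq(s,x,s-t,y,u)V_y(s)\Big\}ds.\nonumber
\end{align}

Let $n$ be a large integer. Below, $L$ stands for quantities bounded by a fixed power of $n$. The Chebyshev expansions of the data converge geometrically in $C^1$. Truncating them, and the series of the exponential, we approximate the coefficients of \eqref{Volterra} within $C2^{-n}$ by polynomials $G_x$, $\ell_{xu}$, $k_{xu}$. These have degree at most $d\le Cn^2$, and $C^1$ norm at most $C$ on $\{0\le t\le s\le1\}$. Define
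\[
(\Gamma W)_x(t)=G_x(t)+\int_t^1\max_u\{\ell_{xu}(t,s)+k_{xu}(t,s)\cdot W(s)\}\,ds .
\]
By Gronwall's lemma, the fixed point $\widehat V$ of $\Gamma$ satisfies $\|V-\widehat V\|_\infty\le C2^{-n}$.

\begin{lemma}\label{lem:var}
For bounded measurable $W,W^*$ we have
\[
|\Gamma W-\Gamma W^*|(t)\le C\int_t^1|W-W^*|\,ds,\qquad
\operatorname{Var}(\Gamma W-\Gamma W^*)\le L\,\|W-W^*\|_{L^1}.
\]
\end{lemma}

\begin{proof}
For fixed $s$, the difference of the two integrands is bounded by $C|W(s)-W^*(s)|$. As a function of $t\in[0,s]$ it is continuous and piecewise polynomial, of degree at most $d$ and with at most $|U|^2d+1$ pieces. So it has at most $L$ intervals of monotonicity. Extended by zero for $t>s$, it has variation at most $L|W(s)-W^*(s)|$. It remains to integrate in $s$.
\end{proof}

Put $r=d+2n$. Let $\calp(M)$ be the set of functions $[0,1]\to\R^K$ which are polynomials of degree less than $r$ on each interval of some partition into at most $M$ intervals.

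\begin{lemma}\label{lem:tame}
Fix $C_1$, and let $n$ be large enough. If $W\in\calp(M)$ and $\|W\|_\infty\le C_1$, there is $\widetilde W\in\calp(LM)$ with $\|\widetilde W-\Gamma W\|_\infty\le2^{-n}$.
\end{lemma}

\begin{proof}
\emph{Singular points.} Fix a state and an interval $I$, with endpoints $\alpha<\beta$, of the partition of $W$. Its contribution to $\Gamma W$ is
\[
F_I(t)=\int_{I\cap[t,1]}\max_up_u(t,s)\,ds,
\]
where the $p_u$ are polynomials of degree at most $d+r$. Let $P$ be the square-free part of the product of $(s-\alpha)(s-\beta)(s-t)$ and of all nonzero differences $p_u-p_{u'}$. Its degree is at most $L$.

The resultant of $P$ and $P_s=\partial_sP$ with respect to $s$ is a nonzero polynomial in $t$ of degree at most $L$. Between its zeros, the real roots $s_j(t)$ of $P(t,\cdot)$ are simple, analytic and constant in number. Between consecutive roots the maximizer can be taken constant. So $F_I$ is there a sum of at most $L$ functions
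\[
\phi(t)=\pm Q_u(t,s_j(t)),\qquad Q_u(t,s)=\int_s^\beta p_u(t,\sigma)\,d\sigma,
\]
with $\max\{\alpha,t\}\le s_j(t)\le\beta$. In particular $|\phi|\le C|I|$.

Since $s_j'=-P_t/P_s$, induction gives $\phi^{(k)}=(R_k/P_s^{2k})(t,s_j(t))$. Here $R_k$ is a polynomial which, up to sign, depends only on $u$, and $\deg R_k\le\deg Q_u+2k\deg P$. A root $s_j$ belongs either to $\gcd(P,R_{r+1})$ or to $P/\gcd(P,R_{r+1})$. In the first case $\phi^{(r+1)}\equiv0$. In the second, the zeros of $\phi^{(r+1)}$ are zeros of the resultant of this quotient and $R_{r+1}$, which is nonzero and has degree at most $L$.

Let $\Sigma$ consist of $0$, $1$ and the zeros in $[0,1]$ of all these resultants, for all states, intervals and actions. Then $|\Sigma|\le LM$, and every $\phi^{(r)}$ is monotone on each component of $[0,1]\setminus\Sigma$ where it occurs.

\emph{Interpolation.} Suppose $\operatorname{dist}(t,\Sigma)>\rho$. On one of the intervals $[t-\rho,t]$ and $[t,t+\rho]$, the function $\phi^{(r)}$ has constant sign and modulus at least $|\phi^{(r)}(t)|$. Taking there the $r$-th finite difference with step $\rho/r$, we get
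\[
|\phi^{(r)}(t)|\le(2r/\rho)^r\sup|\phi| .
\]
Bisect $[0,1]$ repeatedly, and stop at an interval $I'$ as soon as $\operatorname{dist}(I',\Sigma)>12|I'|$ or $|I'|\le4^{-n}$. At each level at most $C|\Sigma|$ intervals are bisected, so we end with at most $LM$ intervals.

On an interval of the first kind, interpolate $\Gamma W$ at $r$ equally spaced points. This reproduces $G_x$. For each $\phi$ the error is at most
\[
\frac{|I'|^r}{r!}\Big(\frac{r}{6|I'|}\Big)^r\sup|\phi|\le2^{-r}\sup|\phi| .
\]
Since $\sum_I|I|=1$, the total error is at most $L2^{-r}$. On the remaining intervals use a constant. The error there is at most $C4^{-n}$, because $\Gamma W$ is $C$-Lipschitz. Both errors are below $2^{-n-1}$ for large $n$.
\end{proof}

Iterating $\Gamma$ alone would take too many steps. We accelerate the iteration by a correction on a coarse grid.

\begin{theorem}\label{thm:sub}
Let Hypotheses \ref{hyp:data} and \ref{hyp:hold} hold. There is $C$ such that, for every $n\ge2$ and with $M_n=\exp(C\sqrt{n\log n})$:
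\begin{itemize}
\item[(i)] $V$ is uniformly within $2^{-n}$ of a piecewise polynomial with at most $M_n$ pieces of degree at most $Cn^2$;
\item[(ii)] $\caln(2^{-n})\le M_n$;
\item[(iii)] if $q,l,g$ are polynomials with rational coefficients, an approximation as in \emph{(i)} can be computed with at most $M_n$ bit operations.
\end{itemize}
\end{theorem}

\begin{proof}
It is enough to treat large $n$ and to obtain errors $C2^{-n}$.

(i) Let $\nu=2^{\lceil\sqrt{n\log n}\rceil}$, $t_i=i/\nu$ and $W_0=0$. Given $W_j$, let $\widetilde W$ approximate $\Gamma W_j$ as in Lemma \ref{lem:tame}. For $i=\nu,\dots,1$ in turn, define
\begin{equation}\label{twogrid}
W_{j+1}(t)=\widetilde W(t)-\widetilde W(t_i)+(\Gamma W_{j+1})(t_i),\qquad t\in(t_{i-1},t_i],
\end{equation}
including $t=0$ when $i=1$. This is explicit, because the last term involves $W_{j+1}$ only on $(t_i,1]$. With $\Delta=\Gamma\widehat V-\Gamma W_j$ we have, on the same interval,
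\[
(\widehat V-W_{j+1})(t)=\Delta(t)-\Delta(t_i)+(\Gamma\widehat V-\Gamma W_{j+1})(t_i)+O(2^{-n}).
\]
The term $\Delta(t)-\Delta(t_i)$ has $L^1(0,1)$ norm at most $\operatorname{Var}(\Delta)/\nu$. Put $\eta_j=\|\widehat V-W_j\|_{L^1}$. Lemma \ref{lem:var} and Gronwall's lemma give
\[
\eta_{j+1}\le L\eta_j/\nu+C2^{-n},\qquad \|\widehat V-W_{j+1}\|_\infty\le C(\eta_j+2^{-n}).
\]
For large $n$ we have $L/\nu\le\nu^{-1/2}\le1/2$. So the $W_j$ are bounded by a constant $C_1$, as Lemma \ref{lem:tame} requires. After $k=\lceil2n/\log_2\nu\rceil\le C\sqrt{n/\log n}$ steps we have $\eta_k\le C2^{-n}$. Hence $W=W_{k+1}$ is uniformly within $C2^{-n}$ of $V$. Each step multiplies the number of pieces by at most $L$ and adds at most $\nu$. So $W$ has at most $\nu(L+1)^{k+1}\le\exp(C\sqrt{n\log n})$ pieces.

(ii) In a sojourn in $x$ started at $t$, use the first action which maximizes $\ell_{xu}(t,s)+k_{xu}(t,s)\cdot W(s)$. It changes at most $L$ times on each piece of $W$. Since $S_x$ is bounded below, this action maximizes $h$ up to $C2^{-n}$. Now apply \eqref{loss}.

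(iii) Greatest common divisors, resultants and approximations of real roots, for rational polynomials in one or two variables, can be computed in polynomial time \cite{BPR}. In Lemma \ref{lem:tame} we compute the points of $\Sigma$ within $4^{-n}$, and replace $12$ by $13$ in the stopping rule. The value of $\Gamma W$ at a rational point is found by isolating, on each piece of $W$, the roots of the differences $p_u-p_{u'}$. The Lebesgue constant of $r$ equally spaced nodes is at most $2^r$, so we may round the interpolated values to $2r$ binary places. We round the constants in \eqref{twogrid} in the same way. All endpoints and coefficients then have at most $L$ bits, and the estimates above remain valid. The total cost is polynomial in $n$ and in the number of pieces.
\end{proof}

\section{Optimal controls with infinitely many switches}\label{sec:chatter}

\subsection{Control problems associated with Volterra systems}

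Rates must be nonnegative, but our constructions need coefficients of both signs. We therefore consider systems
\begin{equation}\label{system}
\begin{aligned}
e_i(t,s)&=g_i+\int_s^1\max_{u\in U}F_{iu}(t,\sigma)\,d\sigma,\qquad y_i(t)=e_i(t,t),\\
F_{iu}(t,s)&=\sum_{j=1}^n\alpha_{iju}(t,s)\,y_j(s)+\theta_{iu}\,e_i(t,s),
\end{aligned}
\end{equation}
for $i=1,\dots,n$ and $0\le t\le s\le1$. Here $g_i\in\R$, the $\alpha_{iju}$ are arbitrary real polynomials, and $\theta_{iu}\in\{0,1\}$. Picard iteration and Gronwall's lemma show that there is a unique bounded measurable solution. One of the unknowns can be the constant $1$, so any polynomial in $(t,s)$ may be added to $F_{iu}$.

\begin{lemma}\label{lem:real}
Given \eqref{system} and a large enough $\Lambda$, there is a control problem with $l=0$, a terminal reward independent of the age, polynomial rates, and states including $0,\dots,n$, such that
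\begin{equation}\label{diff}
y_i(t)=e^{\Lambda(1-t)}\,[V_i(t)-V_0(t)].
\end{equation}
Every control started from the state $i\ge1$ satisfies
\begin{equation}\label{firstloss}
v(0,i,0)-J(0,i,0,u)\ge e^{-\Lambda}\int_0^1\Big[\max_{u'}F_{iu'}(0,s)-F_{iu^0(s)}(0,s)\Big]ds .
\end{equation}
If all $\theta_{iu}$ vanish, the total rate is identically $\Lambda$. If all $\alpha_{iju}$ are affine functions of $s-t$, the rates are independent of time and affine in the age.
\end{lemma}

\begin{proof}
Put $g_0=0$, $\alpha_{0ju}=0$ and $\theta_{0u}=0$. Give the state $i$ the terminal reward $g_i$. At time $s$ and age $a$, let the rate from $i$ to $j$ be
\[
\frac\Lambda{n+1}+\alpha_{iju}(s-a,s)\quad\text{if }j\ge1,\qquad
\frac\Lambda{n+1}-\sum_{k=1}^n\alpha_{iku}(s-a,s)-\theta_{iu}\quad\text{if }j=0.
\]
These rates are positive on $[0,1]^2$ for large $\Lambda$, and their sum is $\Lambda-\theta_{iu}$. To avoid jumps from a state to itself, take two copies of $\{0,\dots,n\}$ and let every jump change the copy. By symmetry $v$ is the same on both copies.

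Let $W_i(t,s)=e^{\Lambda(1-s)}v(s,i,s-t)$, and let $\overline W(s)$ be the mean of $W_j(s,s)$ over $j=0,\dots,n$. Define $e_i(t,s)=W_i(t,s)-W_0(s,s)$, and define $y_i$ and $F_{iu}$ from $e_i$ as in \eqref{system}. Then
\[
e^{\Lambda(1-s)}h(s,i,s-t,u)=\Lambda\overline W(s)-\Lambda W_i(t,s)+F_{iu}(t,s),
\]
and \eqref{HJB} becomes $-\partial_sW_i=\Lambda\overline W+\max_uF_{iu}$. In particular $W_0(t,s)=\Lambda\int_s^1\overline W$ does not depend on $t$. Subtracting, we see that the $e_i$ solve \eqref{system}, which proves \eqref{diff}. Finally, restrict the expectation in \eqref{loss} at time $s$ to the event $\{T_1>s\}$. Its probability is at least $e^{-\Lambda s}$, and \eqref{firstloss} follows.
\end{proof}

\subsection{A time-homogeneous problem with affine rates}

\begin{theorem}\label{thm:chatter}
There is a finite problem with two actions, $l=0$, a constant total jump rate, and rates which are independent of time and affine in the age, such that
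\[
\caln(\eps)\ge\exp\big(c\sqrt{\log(1/\eps)}\big)\qquad\text{for all small }\eps .
\]
Moreover, there are an initial state and a Cantor set $\mathcal C\subset(0,1)$ with the following property. If $u$ is optimal from this state, then $u^0$ is not almost everywhere equal to a step function on any neighbourhood of any point of $\mathcal C$.
\end{theorem}

\begin{proof}
We write down a tree of pulses, and then a system \eqref{system} by which each pulse generates its two children.

\emph{Step 1: the pulses.} The index $j$ runs over $-2,-1,1,2$, with weights $c_j=1,-2,2,-1$ respectively. Thus $\sum c_j=\sum jc_j=\sum j^2c_j=0$. The function
\[
B(z)=16\sum_jc_j\big((z-j/4)^+\big)^2
\]
is an even probability density supported in $[-1/2,1/2]$. For finite words $w$ in the letters $i=1,2$ define
\[
\delta_\emptyset=\tfrac1{128},\quad t_\emptyset=\tfrac34,\quad\mu_\emptyset=1,\qquad
\delta_{wi}=\tfrac14\delta_w,\quad t_{wi}=t_w-30\,i\,\delta_w,\quad\mu_{wi}=\delta_{wi}^3\,\mu_w .
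\]
Put $z_w(t)=(t_w-t)/\delta_w$, so that $z_{wi}=4(z_w-30i)$, and
\[
I_w=\{|z_w|\le20\},\qquad J_w=\{-20\le z_w\le80\}.
\]
The sets $I_w$, $J_{w1}=\{25\le z_w\le50\}$ and $J_{w2}=\{55\le z_w\le80\}$ are disjoint subsets of $J_w$, and $J_\emptyset\subset(0,1)$. So the intervals $I_w$ are pairwise disjoint. Define
\[
P_w=B(z_w)/\delta_w,\qquad P=\sum_w\mu_wP_w,\qquad Q=\sum_w\delta_w\mu_wP_w .
\]
Since $\mu_w\le4^{-|w|^2}$, these series and those below converge uniformly.

\emph{Step 2: delays.} For $\xi\in\Xi=\frac12\mathbb Z\cap[25,65]$ let
\[
G_\xi(t)=\int_t^1\big((s-t)P(s)-\xi Q(s)\big)^+ds=\sum_w\mu_w\int(s-t-\xi\delta_w)^+P_w(s)\,ds .
\]
The second equality holds because the pulses are nonnegative and have disjoint supports. A continuous piecewise affine function $\varphi$ with compact support and knots in $\Xi$ is a linear combination of the functions $(z-\xi)^+$. The same combination of the $G_\xi$ is
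\[
G[\varphi]=\sum_w\mu_w\delta_w\,(\varphi*B)(z_w).
\]
Let $\phi_j$ be the continuous function which equals $z-j/16$ on $[-3,3]$, vanishes outside $(-4,4)$, and is affine on the two remaining intervals. Put $\varphi_j(z)=\phi_j(z-30)+\phi_j(z-60)$, and
\[
Y_j=G[\varphi_j],\qquad
\widetilde Y_j(t)=\int_t^1G\big[\varphi_j(\cdot+\tfrac12)-\varphi_j(\cdot-\tfrac12)\big](s)\,ds .
\]
With $\widetilde B=B*\one_{[-1/2,1/2]}$ we obtain
\begin{equation}\label{registers}
Y_j=\sum_{w,i}\mu_w\delta_w\,(\phi_j*B)(z_{wi}/4),\qquad
\widetilde Y_j=\sum_{w,i}\mu_w\delta_w^2\,(\phi_j*\widetilde B)(z_{wi}/4).
\end{equation}

\emph{Step 3: regeneration.} Let $\psi$ be $B$ or $\widetilde B$. It is an even probability density supported in $[-1,1]$. Hence $\phi_j*\psi$ equals $z-j/16$ on $[-2,2]$, is nonpositive to the left and nonnegative to the right of this interval, and vanishes outside $[-5,5]$. It is also affine in $j$. Consequently
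\[
\sum_jc_j(\phi_j*\psi)^+(z)=\sum_jc_j(z-j/16)^+=\tfrac1{128}B'(4z)\qquad\text{for all }z,
\]
since all three expressions vanish outside $[-2,2]$. The term of index $(w,i)$ in \eqref{registers} is supported in $I_{wi}$, so positive parts can be taken term by term. Put $R_j(t)=\int_t^1Y_j^+\,ds$ and $\widetilde R_j(t)=\int_t^1\widetilde Y_j^+\,ds$. Then
\[
\sum_jc_jR_j=\tfrac1{128}\sum_{w,i}\mu_w\delta_w\delta_{wi}B(z_{wi})=\tfrac1{32}\sum_{w,i}\mu_{wi}P_{wi}.
\]
The same holds for $\widetilde R_j$, with an additional factor $\delta_w=4\delta_{wi}$ in each term. Therefore
\begin{equation}\label{loop}
P=P_\emptyset+32\sum_jc_jR_j,\qquad Q=\delta_\emptyset P_\emptyset+8\sum_jc_j\widetilde R_j .
\end{equation}
Finally, $P_\emptyset$ is a linear combination of the functions $O_j(t)=\int_t^1(t_\emptyset-j\delta_\emptyset/4-s)^+ds$.

\emph{Step 4: the control problem.} Substitute \eqref{loop} in the definition of $G_\xi$. Then the functions
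\[
1,\quad 1-t,\quad O_j,\quad G_\xi,\quad\widetilde Y_j,\quad R_j,\quad\widetilde R_j
\]
are the components $y_i$ of the solution of a system \eqref{system} with two actions. In this system all $\theta_{iu}$ vanish and the coefficients are affine in $s-t$. Apply Lemma \ref{lem:real}, and start from the state corresponding to $R_1$. There the two values of $F_{iu}$ are $0$ and $Y_1(s)$.

On $I_{wi}$, with $z=z_{wi}/4$, we have $Y_1=\mu_w\delta_w(z-1/16)$ for $|z|\le2$. By \eqref{firstloss}, a control whose $u^0$ is almost everywhere constant on $I_{wi}$ loses at least $e^{-\Lambda}\mu_w\delta_w^2$. This is at least $e^{-Ck^2}$, where $k=|wi|$. There are $2^k$ words of length $k$, so $\caln(\eps)\ge2^k$ whenever $\eps<e^{-Ck^2}$. This proves the lower bound. The last assertion holds with $\mathcal C=\bigcap_k\bigcup_{|w|=k}J_w$, because every neighbourhood of a point of $\mathcal C$ contains infinitely many intervals $I_w$.
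\end{proof}

\section{A power lower bound for intensity control}\label{sec:power}

In this section $U=\{0,1,2\}$, and we use the terms $\theta_{iu}e_i$ of \eqref{system}. By a \emph{block} we mean a system of the form \eqref{system} in which some given bounded measurable functions, the \emph{inputs}, appear along with the $y_j$. Its \emph{output} is a specified linear combination of the $y_j$ with constant coefficients.

\begin{definition}\label{def:osc}
A \emph{window} is an interval $I=[\tau,(1+\kappa)\tau]$ with $0<\tau\le1/2$ and $0<\kappa\le1$. Let $0<b\le1$ and $c>0$, and let $p,f$ be positive integers. A function $y$ \emph{oscillates $N$ times on $I$ with parameters $(b,p,f,c)$} if $I$ contains $N+1$ disjoint closed intervals, called \emph{plateaus}, of length at least $c\tau^{f+1}$, on which alternately $y(bz)\ge c\tau^p$ and $y(bz)\le-c\tau^p$.
\end{definition}

Thus $b$ fixes the position of the oscillations, $p$ their amplitude and $f$ their frequency.

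\subsection{Composition of oscillating functions}

\begin{lemma}\label{lem:comp}
Let $p,f,\bar p,\bar f$ be positive integers with $p\ge2f+3$. Let $1\ge b\ge4\bar b\ge16\hat b>0$ and $c>0$. Put
\begin{equation}\label{exponents}
\hat f=f+\bar f,\qquad\hat p=\max\{\bar p+\bar f+1,\ p+f+2\bar f+3\}.
\end{equation}
There are a constant $\hat c>0$ and a block, with inputs $y,\bar y$ and output $\hat y$, such that the following holds whenever $|y(s)|\le s^p$ and $|\bar y(s)|\le s^{\bar p}$ on $[0,1]$.
\begin{itemize}
\item[(i)] $|\hat y(t)|\le t^{\hat p}$ on $[0,1]$.
\item[(ii)] Let $I$ be a window with $\tau,\kappa\le\hat c$. Suppose that $y$ and $\bar y$ oscillate $N\ge1$ and $\bar N\ge1$ times on $I$, with parameters $(b,p,f,c)$ and $(\bar b,\bar p,\bar f,c)$. Then $\hat y$ oscillates $N\bar N$ times on $I$ with parameters $(\hat b,\hat p,\hat f,\hat c)$.
\end{itemize}
\end{lemma}

\begin{proof}
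All constants in this proof are independent of the inputs and of the window. We use twice the elementary inequality
\begin{equation}\label{lin}
\big|(\xi+\zeta)^+-\xi^+-\zeta\one_{\{\xi>0\}}\big|\le|\zeta|\,\one_{\{|\xi|\le|\zeta|\}}.
\end{equation}
Let $M=p+f+1$ and $r=\max\{0,M+\bar f+1-\bar p\}$, so that $\hat p=r+\bar p+\bar f+1$. With $c_1=c\,2^{-f-\bar f-3}$, define the following polynomials in $t$:
\[
z=t/\hat b,\qquad\sigma=bz,\qquad\bar\sigma=\bar bz,\qquad\omega=c_1bz^{f+1},\qquad\nu=c_1z^{\bar f}.
\]
Put $D(t,s)=8(s-\sigma)(\sigma+\omega-s)$, so that $\int_\R D^+ds=\frac43\omega^3$. The block consists of four equations, indexed by $j,k\in\{0,1\}$:
\begin{equation}\label{gate}
\begin{aligned}
-\partial_se_{jk}&=\max\{0,\ D+y(s),\ H_{jk}\},\qquad e_{jk}(t,1)=0,\\
H_{jk}&=e_{jk}-\tfrac43\omega^3+A\big((1+j\nu)\bar\sigma^M-s^M\big)+k\,t^r\bar y(s).
\end{aligned}
\end{equation}
The constant $A$ is chosen in Step 2. In the estimates below $z$ is assumed small.

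\emph{Step 1: the second entry stores a local average of $y$.} We claim that $|y|<-D$ outside $\Omega=[\sigma-\omega,\sigma+2\omega]$. For $s\ge2(\sigma+\omega)$ we have $-D\ge2s^2$. For the other $s\notin\Omega$ we have $-D\ge16\omega^2$, while $|y|\le Cz^p$ and $p\ge2f+3$. This proves the claim. Define
\[
E(z)=\int_0^1\big[(D+y)^+-D^+\big]\,ds .
\]
Since $\int_\Omega|y|\,ds\le C_1z^M$ for some $C_1$, we have
\begin{equation}\label{load1}
|E|\le C_1z^M,\qquad\int_s^1(D+y)^+-\tfrac43\omega^3\le C_1z^M\quad\text{for all }s .
\end{equation}
Moreover $|D|\ge4\omega\operatorname{dist}(s,\{\sigma,\sigma+\omega\})$. So the set $\{|D|\le|y|\}\subset\Omega$ has measure at most $Cz^p/\omega$. By \eqref{lin}, and because $z^{2p}/\omega\le Cz^{M+1}$,
\begin{equation}\label{load2}
E=\int_\sigma^{\sigma+\omega}y(s)\,ds+O(z^{M+1}).
\end{equation}
For fixed $s$, the integrand of $E$ is Lipschitz in $z$, with derivative bounded almost everywhere by $|\partial_zD|\one_{\{|D|\le|y|\}}$. Since $|\partial_zD|\le C\omega$ on $\Omega$, the function $E$ is Lipschitz and
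\begin{equation}\label{load3}
|E'(z)|\le Cz^p=Cz^{M-f-1}.
\end{equation}

\emph{Step 2: the two entries act on separate intervals.} Take $A=2+4C_1\bar b^{-M}$, so that $C_1z^M\le A\bar\sigma^M/4$. Note that $|t^r\bar y(s)|\le s^{r+\bar p}\le s^M$ for $s\ge t$. Consider the solution of \eqref{gate} with the third entry omitted. By \eqref{load1}, along this solution and for $s\ge2\bar\sigma$,
\[
H_{jk}\le\tfrac32A\bar\sigma^M-(A-1)s^M<0 .
\]
So it solves the full equation on $[2\bar\sigma,1]$. This interval contains $\Omega$, because $\sigma\ge4\bar\sigma$. Hence
\[
e_{jk}(t,2\bar\sigma)=\tfrac43\omega^3+E,\qquad-\partial_se_{jk}=H_{jk}^+\quad\text{on }[t,2\bar\sigma].
\]

\emph{Step 3: the third entry reads $\bar y$.} Put
\[
s_j=\big((1+j\nu)\bar\sigma^M+E/A\big)^{1/M},\qquad j=0,1 .
\]
Since $|E|/A\le\bar\sigma^M/4$, we have
\begin{equation}\label{sj}
t<\bar\sigma/2\le s_0<s_1<2\bar\sigma,\qquad c'\nu\bar\sigma\le s_1-s_0\le\nu\bar\sigma .
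\end{equation}
On $[s_j,2\bar\sigma]$ the function $e_{j0}$ is constant and $H_{j0}=A(s_j^M-s^M)$. On $[t,s_j]$ we have $H_{j0}\ge A(s_j^M-s^M)$, because $e_{j0}$ is nonincreasing in $s$. So $H_{j0}$ has the sign of $s_j-s$, and
\[
|H_{j0}|\ge c'z^{M-1}|s-s_j|\qquad\text{on }[t,2\bar\sigma].
\]
On this interval let $\beta(s)=t^r\bar y(s)$ and $d_j=e_{j1}-e_{j0}$. Then
\[
-\partial_sd_j=(H_{j0}+d_j+\beta)^+-H_{j0}^+,\qquad d_j(t,2\bar\sigma)=0 .
\]
We have $|\beta|\le Cz^{r+\bar p}$, and Gronwall's lemma gives the same bound for $d_j$. By \eqref{lin}, $-\partial_sd_j$ equals $(d_j+\beta)\one_{\{s<s_j\}}$ up to a remainder of size $Cz^{r+\bar p}$. This remainder is supported in a set of measure at most $Cz^{r+\bar p-M+1}\le Cz^{\bar f+2}$. Solving the linear equation, we get
\[
d_j(t,t)=\int_t^{s_j}e^{s-t}\beta(s)\,ds+O(z^{\hat p+1}).
\]
Therefore
\begin{equation}\label{read}
Z(t):=\sum_{j,k}(-1)^{j+k}e_{jk}(t,t)=t^r\int_{s_0}^{s_1}e^{s-t}\bar y(s)\,ds+O(z^{\hat p+1}).
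\end{equation}
By \eqref{sj}, $|Z(t)|\le Ct^{\hat p}$ for small $t$. For the other $t$, $Z$ is bounded uniformly in the inputs, by Gronwall's lemma. So $\hat y=Z/C$ satisfies (i) for a suitable $C$.

\emph{Step 4: counting.} Put
\[
\psi(z)=s_0/\bar b=z\big(1+E(z)/(A\bar\sigma^M)\big)^{1/M}.
\]
By \eqref{load1} and \eqref{load3}, $|\psi'|\le C\tau^{-f}$ on $I$. Let $z_0<\dots<z_N$ be the left endpoints of the plateaus of $y$. On $I$ we have $\omega/b\le c\tau^{f+1}$. So for $z=z_i$ the interval $[\sigma/b,(\sigma+\omega)/b]$ lies in a plateau. By \eqref{load2}, the numbers $E(z_i)$ alternate in sign and $|E(z_i)|\ge c'z_i^M$. If $\kappa$ is small, the points $\psi(z_i)$ therefore lie alternately to the left and to the right of $I$.

Hence on each interval $(z_i,z_{i+1})$ the function $\psi$ passes through the midpoints of the $\bar N+1$ plateaus of $\bar y$. Take the times of first passage in each of these $N$ sweeps, and discard the first one in every sweep except the initial one. We obtain $N\bar N+1$ increasing points, and the corresponding plateaus alternate in sign.

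Within distance $c'\tau^{f+\bar f+1}$ of such a point, $\psi$ stays within $c\tau^{\bar f+1}/4$ of the midpoint. In particular this neighbourhood lies in $(z_i,z_{i+1})\subset I$. Also $(s_1-s_0)/\bar b\le\nu z\le c\tau^{\bar f+1}/4$. So $[s_0/\bar b,s_1/\bar b]$ lies in the plateau. By \eqref{sj} and \eqref{read}, $\hat y(\hat bz)$ has the sign of the plateau and modulus at least $c'\tau^{\hat p}$. These neighbourhoods are the required plateaus of $\hat y$.
\end{proof}

The constant $1+\sqrt2$ appears when the two terms of \eqref{exponents} are balanced. From now on $b_k=4^{-k}$.

\begin{lemma}\label{lem:tower}
Let $\rho>1+\sqrt2$. There is an integer $m\ge2$ with the following property. Let $f$ be any positive integer, and put $p_0=4f+6$ and $c_0=4^{-p_0}$. Then there are an integer $p_m\le\rho mf$, a constant $c_m>0$ and a block, with inputs $y_0,y_1$ and output $y_m$, such that whenever $|y_0(s)|,|y_1(s)|\le s^{p_0}$ on $[0,1]$:
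\begin{itemize}
\item[(i)] $|y_m(s)|\le s^{p_m}$ on $[0,1]$;
\item[(ii)] if $\tau,\kappa\le c_m$ and $y_k$ oscillates $N\ge1$ times on $I$ with parameters $(b_k,p_0,f,c_0)$ for $k=0,1$, then $y_m$ oscillates $N^m$ times on $I$ with parameters $(b_m,p_m,mf,c_m)$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\rho_1$ with $1+\sqrt2<\rho_1<\min\{\rho,3\}$. Then $1/\rho_1<\rho_1-2<1$. So there is $k_0\ge3$ such that every integer $k\ge k_0$ can be written as $k=i+j$ with $1\le i<j$ and
\begin{equation}\label{split}
j-\rho_1i\le-1,\qquad i-(\rho_1-2)j\le-3 .
\end{equation}
For $k=2$ take $(i,j)=(0,1)$, and for $3\le k<k_0$ take $(i,j)=(1,k-1)$.

Define $y_k$ recursively by Lemma \ref{lem:comp}, with $y=y_i$, $\bar y=y_j$ and $(b,\bar b,\hat b)=(b_i,b_j,b_k)$, taking for $c$ the smallest of the previous constants. For $k\ge1$ the frequency exponent of $y_k$ is $kf$, and $y_k$ oscillates $N^k$ times. Let $p_k$ be its amplitude exponent, with $p_1=p_0$. The condition $p\ge2f+3$ holds for the inputs and is preserved by \eqref{exponents}.

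Put $\Delta_k=p_k-\rho_1kf$. For $1\le k<k_0$ we have $\Delta_k\le C_*f$, with $C_*$ independent of $f$. For $k\ge k_0$, \eqref{exponents} and \eqref{split} give
\[
\Delta_k=\max\big\{\Delta_j+(j-\rho_1i)f+1,\ \Delta_i+(i-(\rho_1-2)j)f+3\big\}\le\max\{\Delta_i,\Delta_j\}.
\]
Hence $p_k\le(\rho_1k+C_*)f$ for all $k\ge1$. It suffices to take $m\ge2$ with $\rho_1+C_*/m\le\rho$.
\end{proof}

\subsection{The lower bound}

We now feed the output of Lemma \ref{lem:tower} back into its inputs, at a smaller time scale.

\begin{theorem}\label{thm:main}
For every $\alpha\in(0,\sqrt2-1)$ there is a control problem with finitely many states, three actions, $l=0$, a terminal reward independent of the age, and rates polynomial in time and age, such that
\[
\caln(\eps)\ge\eps^{-\alpha}\qquad\text{for all sufficiently small }\eps>0 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: constants.} Fix $\rho$ with $1+\sqrt2<\rho<\min\{3,1/\alpha\}$, and take $m$ from Lemma \ref{lem:tower}. Choose $f$ with $(f-1)/(\rho f+2)>\alpha$, and let $p_0,c_0,p_m,c_m$ be given by that lemma. Since $p_m\le\rho mf$, there is $\delta>0$ with
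\begin{equation}\label{margin}
\frac{m(f-1)}{(1+\delta)(p_m+m+1)}>\alpha .
\end{equation}
Put $c_*=\min\{c_m/2,\,b_m^{p_m}\}$. Then fix, in this order, $\kappa\le c_m$, $\gamma\le1/4$ and $R\ge4m$ such that
\begin{equation}\label{choices}
(1+\kappa)^m\le2,\qquad mc_*\gamma^{-f}\ge2^{f+2},\qquad\big(R\gamma^{f-1}/(2m)\big)^m\ge R .
\end{equation}
All windows will have this $\kappa$, and we write $I_\tau=[\tau,(1+\kappa)\tau]$. Finally, $\tau_1\le c_m$ is a positive number which is sufficiently small in terms of all the previous constants.

\emph{Step 2: the system.} Let $\chi$ be a continuous function with $\chi(z)=0$ for $z\le\tau_1^m/2$ and $\chi(z)=1$ for $z\ge\tau_1^m$. By the Weierstrass theorem there is a polynomial $S$ with
\[
\big|S(b_mz)-4\chi(z)\cos(z^{1-mf})\big|\le c_*\qquad\text{for }0<b_mz\le1 .
\]
It will only serve to start the oscillations. Take the block of Lemma \ref{lem:tower}, and put
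\[
Y(s)=y_m(s)+s^{p_m}S(s),\qquad\xi(s)=\gamma(s/b_m)^m .
\]
For $k=0,1$, with $z=t/b_k$, define the polynomial
\[
D_k(t,s)=z^f\,\big(\xi(s)-z\big)\big(z+z^{f+2}-\xi(s)\big)\,\xi'(s).
\]
We close the system by the equations
\begin{equation}\label{feedback}
y_k(t)=6b_k^{p_0}\int_t^1\Big[\max\{0,Y,Y+D_k\}-\max\{0,Y,D_k\}\Big]ds,\qquad k=0,1,
\end{equation}
where the integral of each maximum is a separate unknown. We also add the unknown $\int_t^1\max\{0,Y,Y\}\,ds$. The result is a system of the form \eqref{system}. Our control problem is the one associated with it by Lemma \ref{lem:real}, and $x_*$ denotes the state corresponding to the last unknown.

The integrand in \eqref{feedback} is the projection of $Y(s)$ on $[-D_k^+,D_k^+]$. The substitution $\xi=\xi(s)$ gives $\int_0^\infty D_k^+ds=z^{p_0}/6$. Hence $|y_k(t)|\le t^{p_0}$ for $k=0,1$, whatever $Y$ is, and Lemma \ref{lem:tower} applies. Moreover,
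\begin{equation}\label{saturate}
y_k(t)=\pm t^{p_0}\quad\text{if the set }\{s\ge0:D_k>0\}\text{ lies in }[t,1]\text{ and }\pm Y\ge D_k\text{ on it.}
\end{equation}

\emph{Step 3: propagation.} Put $N_\tau=\lceil R\tau^{-m(f-1)}\rceil$. Call $\tau\le\tau_1$ \emph{good} if $Y$ oscillates $N_\tau$ times on $I_\tau$ with parameters $(b_m,p_m,mf,c_*)$.

Every $\tau\in[\tau_1^m,\tau_1]$ is good. Indeed, $I_\tau$ contains at least $c'\tau^{1-mf}$ consecutive intervals of length at least $c'\tau^{mf}$ on which $|\cos(z^{1-mf})|\ge3/4$, with alternating signs. On them $|S(b_mz)|\ge2$. Since $|y_m(s)|\le s^{p_m}$, the function $Y(b_mz)$ has the sign of the cosine there, and modulus at least $(b_m\tau)^{p_m}$. As $m\ge2$ and $\tau_1$ is small, these intervals are numerous and long enough.

We claim that if $\tau$ is good, then some $\tau'\in[\gamma\tau^m,2\gamma\tau^m]$ is good. The map $\zeta\mapsto\gamma\zeta^m=\xi(b_m\zeta)$ sends $I_\tau$ onto a union of $m$ consecutive windows, contained in $[\gamma\tau^m,2\gamma\tau^m]$. By \eqref{choices}, the image $\Pi$ of a plateau of $Y$ has length at least
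\[
m\gamma\tau^{m-1}\cdot c_*\tau^{mf+1}=mc_*\gamma^{-f}(\gamma\tau^m)^{f+1}\ge2\,(2\gamma\tau^m)^{f+1}.
\]
So the points $z$ with $[z,z+z^{f+2}]\subset\Pi$ form an interval of length at least $(2\gamma\tau^m)^{f+1}$.

Take such a $z$ and $t=b_kz$. If $D_k(t,s)>0$, then $s/b_m$ belongs to the plateau. In particular $t<s\le1$, and since $p_m\le3mf$ and $\tau_1$ is small,
\[
D_k\le Cz^{3f+4}\le C\tau^{m(3f+4)}\le c_*\tau^{p_m}\le|Y(s)| .
\]
By \eqref{saturate}, $y_k(b_kz)=\pm(b_kz)^{p_0}$ for $k=0,1$, with the sign of the plateau.

We have found $N_\tau+1$ intervals with alternating signs. At most $m-1$ of them are not contained in one of the $m$ windows. Since $N_\tau\ge4m$, on one of these windows, say $I_{\tau'}$, both $y_0$ and $y_1$ oscillate $N$ times with parameters $(b_k,p_0,f,c_0)$, where
\[
N\ge\frac{N_\tau}{2m}\ge\frac{R\gamma^{f-1}}{2m}\,(\tau')^{-(f-1)} .
\]
By Lemma \ref{lem:tower} and \eqref{choices},
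\begin{equation}\label{ym}
y_m\text{ oscillates }N^m\ge N_{\tau'}\text{ times on }I_{\tau'}\text{ with parameters }(b_m,p_m,mf,c_m).
\end{equation}
On $I_{\tau'}$ we have $z\le2\gamma\tau^m\le\tau_1^m/2$, so $\chi=0$ and $|Y(b_mz)-y_m(b_mz)|\le c_*(\tau')^{p_m}$. Since $c_m\ge2c_*$, the number $\tau'$ is good.

\emph{Step 4: good numbers exist at all scales.} Let $0<\zeta\le\tau_1$, and write $\zeta=\tau_0^{m^j}$ with $\tau_0\in[\tau_1^m,\tau_1]$ and $j\ge0$. Applying the claim $j$ times to $\tau_0$, we get a good $\tau$ with
\[
m^j\log\frac1{\tau_0}\le\log\frac1\tau\le m^j\Big(\log\frac1{\tau_0}+\log\frac1\gamma\Big).
\]
We may assume $\tau_1^\delta\le\gamma$, and then $\zeta^{1+\delta}\le\tau\le\zeta$.

\emph{Step 5: the loss.} Let $\tau$ be good, and consider a control from $x_*$ for which $u^0$ has at most $N_\tau/4$ discontinuities. Multiply the plateaus of $Y$ by $b_m$, and group them into at least $N_\tau/2$ disjoint pairs of consecutive intervals. For at least $N_\tau/4$ pairs, $u^0$ is constant on the convex hull of the pair. Then the integrand in \eqref{firstloss} equals $|Y|$ on one of the two intervals. So the control loses at least
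\[
e^{-\Lambda}\,\frac{N_\tau}4\cdot c_*\tau^{p_m}\cdot b_mc_*\tau^{mf+1}\ge c_{\#}\,\tau^{p_m+m+1},
\]
with $c_{\#}>0$ independent of $\tau$.

Given a small $\eps$, define $\zeta$ by $c_{\#}\,\zeta^{(1+\delta)(p_m+m+1)}=2\eps$, and take $\tau$ from Step 4. The loss above exceeds $\eps$. Therefore
\[
\caln(\eps)\ge N_\tau/4\ge\zeta^{-m(f-1)},
\]
and the theorem follows from \eqref{margin}.
\end{proof}

The same problem limits the accuracy of piecewise polynomial approximations of the value function, in contrast with Theorem \ref{thm:sub}(i).

\begin{corollary}\label{cor:approx}
Consider the problem constructed in Theorem \ref{thm:main}, and let $\eps$ be small. If every $V_x$ is uniformly within $\eps$ of a piecewise polynomial with at most $M$ pieces of degree less than $r$, then $Mr\ge\eps^{-\alpha}$.
\end{corollary}

\begin{proof}
Take $\tau$ as in Step 5 above. For small $\eps$ it was produced by the claim of Step 3, so \eqref{ym} holds on $I_\tau$. By \eqref{diff}, $e^{-\Lambda(1-t)}y_m(t)$ is a fixed linear combination of the $V_x(t)$. Since $\eps=o(\tau^{p_m})$, the same combination of the approximations changes sign at least $N_\tau$ times. It has at most $|K|M$ pieces, so $|K|Mr\ge N_\tau$. We conclude again by \eqref{margin}.
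\end{proof}

\begin{remark}
\begin{enumerate}
\item In Theorem \ref{thm:main} the total jump rate takes only the two values $\Lambda$ and $\Lambda-1$. By Theorem \ref{thm:sub} some dependence of the total rate on the action is necessary, and by Proposition \ref{prop:Miller} so is some dependence of the data on the age.
\item By Theorems \ref{thm:half} and \ref{thm:main}, the supremum of $\limsup_{\eps\to0}\log^+\caln(\eps)/\log(1/\eps)$ over all problems satisfying Hypothesis \ref{hyp:data} lies in $[\sqrt2-1,\,1/2]$. We do not know its exact value.
\item The rates in Theorem \ref{thm:main} depend on time, as the model of \cite{BC} allows. For time-homogeneous data the only lower bound we prove is that of Theorem \ref{thm:chatter}. Both examples are specially constructed, and we make no claim about generic data.
\end{enumerate}
\end{remark}

\end{document}
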